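# Attribute-Distributed Learning With Equal-Size Leaves: Limiting Contraction Factors and a Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng, Kulkarni, and Poor proved that residual refitting between two agents contracts squared distances by the factor $\rho^4$. Their theorem requires Gaussian attributes, a polynomial hidden rule, and exact conditional expectations. This paper determines the factor when the agents use sample averages instead. Each agent sorts $N$ independent instances by one scalar attribute and averages over consecutive groups, or leaves, of $\ell$ instances. The outcomes are arbitrary. The attributes may have any continuous law with finite mean-square contingency, and $\rho$ is their maximal correlation. For fixed $\ell\ge3$, the contraction factor converges in probability, as $N\to\infty$, to $\rho_\ell^4$. Here $\rho_\ell=2\sqrt{\ell-1}/\ell$ if $(\ell-1)\rho^2\le1$, and $\rho_\ell=\rho+(1-\rho^2)/(\ell\rho)$ otherwise. The value $\rho^4$ is recovered whenever $\ell\to\infty$ with $\ell=o(N)$. Under an analogous dependence condition, an explicit limit is also obtained for simultaneous refitting by any fixed number $D<\ell$ of agents.**

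***Index Terms*—Additive models, backfitting, distributed learning, maximal correlation, random graphs.**

## I. Introduction

In attribute-distributed learning, several agents hold different columns of one data set and cooperate to predict an outcome. A simple way to cooperate is residual refitting, known in statistics as backfitting: each agent repeatedly fits whatever the others have left unexplained. Every round requires residuals to be transmitted, so the contraction factor of a round governs the communication cost of training.

Zheng, Kulkarni, and Poor [20, Theorem 2] obtained the factor $\rho^4$ for two agents whose attributes are jointly Gaussian with correlation $\rho$. They assume a zero-mean polynomial hidden rule and agents that can compute conditional expectations exactly. In their experiments, by contrast, each agent fits a regression tree to one attribute of a finite, noisy sample. Leaves that contain only a few instances do not approximate conditional expectations, however large the sample is. This raises three questions:

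1) Does refitting still contract at a rate independent of the sample size when the leaves are small?
2) What replaces $\rho^4$, and when is $\rho^4$ recovered?
3) What happens with non-Gaussian attributes and more than two agents?

We answer these questions in the large-sample limit, for trees that cut a sorted scalar attribute into leaves of equal size and for attributes with finite mean-square contingency. Section II reviews earlier work. Section III states the model and the theorems, and Section IV outlines the method. Section V discusses consequences and restrictions, and Section VI concludes. The proofs are in the appendices.

## II. Review of Existing Results

### A. Exact Conditional Expectations

With exact conditional expectations, two-agent refitting is an alternating projection. Its rate is determined by the maximal correlation of the attributes [5], [7]. For a Gaussian pair, this is the absolute value of the ordinary correlation [10]. Guo and Zhang [12] extended that identity to the extreme eigenvalues that govern additive models in many Gaussian attributes. Removing the polynomial or Gaussian assumption from the population statement of [20] is therefore classical, and we do not claim it.

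### B. Finite Samples

On a fixed sample, backfitting with projections converges [7], but the rate depends on the sample. For kernel smoothers whose windows contain a growing number of instances, Mammen, Linton, and Nielsen [14] prove contraction with high probability by comparison with the population operator. Bounds for large crossed categorical designs appear in [11] and [17].

With leaves of bounded size, the problem concerns the spectrum of a sparse regular graph. For independent attributes, the limits below are the familiar spectral edges of random regular and biregular graphs, due to Friedman [9], Bordenave [3], and Brito, Dumitriu, and Harris [6]. Such bounds are applied to random designs in [17]. For graphs with planted structure, Bordenave, Lelarge, and Massoulié [4] locate the non-backtracking outliers of block models with independent edges. The recent preprint [18] proves strong convergence for a degree regular block model built from color-respecting permutations.

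Our graph is generated by the ranks of a dependent continuous sample. It has neither independent edges nor finitely many types, and the underlying density is unbounded even in the Gaussian case. To our knowledge, its limiting extreme eigenvalues were not known.

The two-agent formula has a dense counterpart. Bao, Hu, Pan, and Zhou [2] obtain the same expression for the largest sample canonical correlation of two Gaussian vectors of dimension $N/\ell$ with finite-rank cross-covariance. Their theorem does not apply to leaf indicators.

## III. Limits of Sample Refitting

### A. Model and Problem Definition

Fix $D\ge2$. Agent $j$ observes a real attribute $X_j$ with a continuous distribution function. Applying this function to $X_j$ gives a uniform variable $U_j$.

*Assumption 1:* The vector $U=(U_1,\ldots,U_D)$ has a density $c$. Its marginal densities $c_{\mathcal A}$ satisfy
$$\mathbb E\left[\frac{c_{\mathcal A\cup\{j\}}(U)}{c_{\mathcal A}(U)}\right]<\infty \tag{1}$$
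for every nonempty set $\mathcal A$ of agents and every $j\notin\mathcal A$.

For $D=2$, this says that $\iint c^2<\infty$, the classical condition of finite mean-square contingency. Every nonsingular Gaussian law satisfies the assumption. In that case (1) equals $1/(1-r^2)$, where $r$ is the multiple correlation of $X_j$ with $X_{\mathcal A}$.

Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of
$$\frac{\mathbb E\big(\sum_j g_j(U_j)\big)^2}{\sum_j\mathbb E\,g_j(U_j)^2} \tag{2}$$
over nonzero tuples of zero-mean, square-integrable functions. Then $0\le\lambda_-\le1\le\lambda_+\le D$. For two agents, $\lambda_\pm=1\pm\rho$, where $\rho$ is the maximal correlation. For Gaussian attributes, $\lambda_\pm$ are the extreme eigenvalues of the correlation matrix [12].

The data are $N$ independent copies of the attribute vector, together with an outcome vector $y\in\mathbb R^N$. We center $y$ and assume nothing else about it.

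Let $\ell$ divide $N$. Agent $j$ sorts the instances by its attribute and cuts the list into consecutive *leaves* of $\ell$ instances. Its local estimator is the orthogonal projection $P_j$ that averages over each leaf. Let $\mathcal H_j$ be the space of zero-sum vectors in the range of $P_j$.

### B. Two Agents

The sample version of the map studied in [20] is
$$T(f)=P_1\big(y-P_2(y-f)\big),\qquad f\in\mathcal H_1 .$$
Put $d(f,f')=\|f-f'\|^2/N$. The *contraction factor* $\kappa_N$ is the smallest constant such that $d(T(f),T(f'))\le\kappa_N\,d(f,f')$ for all $f,f'\in\mathcal H_1$.

*Theorem 1:* Let $D=2$, let Assumption 1 hold, and let $\rho$ be the maximal correlation. The following limits hold in probability as $N\to\infty$.

(a) If $\ell\ge3$ is fixed, then $\kappa_N\to\rho_\ell^4$, where
$$\rho_\ell=\begin{cases}\dfrac{2\sqrt{\ell-1}}{\ell},&(\ell-1)\rho^2\le1,\\[2mm] \rho+\dfrac{1-\rho^2}{\ell\rho},&(\ell-1)\rho^2>1.\end{cases} \tag{3}$$

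(b) If $\ell\to\infty$ and $\ell=o(N)$, then $\kappa_N\to\rho^4$.

If $\rho<1$, then $\rho<\rho_\ell<1$. Bounded leaves thus preserve geometric convergence at a rate independent of $N$, but always make it slower. Below the threshold $(\ell-1)\rho^2=1$, the limit does not depend on the law of the attributes.

### C. Any Number of Agents

Let $\hat\lambda_-$ and $\hat\lambda_+$ be the minimum and maximum of $\|\sum_jf_j\|^2/\sum_j\|f_j\|^2$ over nonzero tuples with $f_j\in\mathcal H_j$. Define
$$\alpha=\ell-1,\quad \beta=D-1,\quad \tau=\sqrt{\beta/\alpha},\quad \Psi(\mu)=\frac{(1+\mu)(\alpha+\beta/\mu)}{\ell}.$$

*Theorem 2:* Let $D\ge2$ be fixed and let Assumption 1 hold. The following limits hold in probability as $N\to\infty$.

(a) If $\ell>D$ is fixed, then $\hat\lambda_\pm\to\Lambda_\pm$, where
$$\Lambda_+=\Psi\big(\max\{\lambda_+-1,\tau\}\big),\qquad \Lambda_-=\Psi\big(\min\{\lambda_--1,-\tau\}\big). \tag{4}$$

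(b) If $\ell\to\infty$ and $\ell=o(N)$, then $\hat\lambda_\pm\to\lambda_\pm$.

The condition $\ell>D$ says that there are fewer leaves in total than instances. Below the thresholds, the limits are $\Psi(\pm\tau)=(\sqrt\alpha\pm\sqrt\beta)^2/\ell$.

Now let all agents refit simultaneously with a fixed step $\omega>0$:
$$f_j\leftarrow f_j+\omega P_j\Big(y-\sum_{j'}f_{j'}\Big),\qquad j=1,\ldots,D. \tag{5}$$
For $D=2$ and $\omega=1$, this is the sample version of [20, (14)–(15)].

*Corollary 1:* Under the assumptions of Theorem 2(a), the smallest Lipschitz constant of (5) with respect to $\sum_jd(f_j,f_j')$ converges in probability to
$$\max\{1-\omega\Lambda_-,\ \omega\Lambda_+-1\}^2 .$$
The minimum of this limit over $\omega$ is $\big((\Lambda_+-\Lambda_-)/(\Lambda_++\Lambda_-)\big)^2$, which is less than one exactly when $\lambda_->0$.

Appendix A deduces Theorem 1 and Corollary 1 from Theorem 2, which is proved in Appendix B.

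## IV. Method of Proof

We merge neighboring leaves into much larger *strips*. At the scale of strips, the sample reproduces the population operator. An entropy argument shows that the order inside the strips can be made exactly uniform by changing only $o(N)$ ranks. The dependence between attributes is then carried entirely by the strips, and the remaining randomness is independent from strip to strip.

Away from short cycles, we control this randomness by counting non-backtracking walks. The count follows ideas of Bordenave [3] and of Mohanty, O'Donnell, and Paredes [16], who treat random signs on a fixed graph with few short cycles.

A few exceptional leaves could still create an extreme eigenvalue. We rule this out by showing that every family of $o(N)$ leaves expands almost as well as a forest. An orientation argument in the manner of Hayes [13] turns expansion into a spectral bound. The IMS localization formula [8] then joins the two estimates.

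We use three published inequalities.

- **Moore bound [1].** A graph with average degree $\bar d\ge2$ and no cycle of length at most $2h$ has at least $(\bar d-1)^h$ vertices.
- **Marton's inequality [15].** Let $\nu_0$ be a product law on $n$ finite coordinates. Any law $\nu$ can be coupled with $\nu_0$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(\nu\|\nu_0)}$.
- **Matrix Bernstein inequality [19, Theorem 6.1.1].** Let $M_a$ be independent, zero-mean $n_1\times n_2$ matrices with $\|M_a\|\le L$. If $\sum\mathbb EM_aM_a^T$ and $\sum\mathbb EM_a^TM_a$ have norm at most $v$, then
$$\mathbb E\Big\|\sum M_a\Big\|\le\sqrt{2v\log(n_1+n_2)}+\tfrac13L\log(n_1+n_2).$$

## V. Discussion

### A. The Cost of Small Leaves

Table I evaluates the limits in Theorem 1. For $\rho=0.5$ and leaves of five instances, the factor is $0.410$ rather than $0.0625$. In the worst case, about three times as many rounds are needed for a given accuracy.

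**TABLE I. Limiting Contraction Factor for Two Agents**

| | $\ell=5$ | $\ell=10$ | $\ell=20$ | $\ell\to\infty$ |
|---|---|---|---|---|
| $\rho=0$ | 0.410 | 0.130 | 0.036 | 0 |
| $\rho=0.5$ | 0.410 | 0.179 | 0.109 | 0.063 |
| $\rho=0.9$ | 0.788 | 0.720 | 0.687 | 0.656 |

With more agents, small leaves can destroy convergence. For three independent attributes, the population version of (5) with $\omega=1$ converges in one step. Yet $\Lambda_+>2$ for $4\le\ell\le8$, so the sample iteration is unstable with probability tending to one.

### B. Scope

The leaves have a common size and are chosen without looking at the outcomes, so trees with outcome-dependent splits are not covered. The theorems concern convergence of training and give no rate in $N$. For $D\ge3$, we determine the factor of simultaneous refitting, but not that of round-robin refitting.

## VI. Conclusion

For equal-size leaves and attributes satisfying Assumption 1, the factor $\rho^4$ of [20] is the large-leaf limit of an explicit family $\rho_\ell^4$. This family applies to arbitrary noisy outcomes and has a threshold at $(\ell-1)\rho^2=1$. Formula (4) gives the corresponding limits for any fixed number $D<\ell$ of agents.

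## Appendix A: Proofs of Theorem 1 and Corollary 1

Let $\hat\rho$ be the largest inner product between unit vectors of $\mathcal H_1$ and $\mathcal H_2$. Then $\hat\lambda_+=1+\hat\rho$. The linear part of $T$ is $P_1P_2$, which is symmetric on $\mathcal H_1$ with norm $\hat\rho^2$. Hence $\kappa_N=(\hat\lambda_+-1)^4$. For $\beta=1$ we have $\Psi(\mu)-1=(\alpha\mu+1/\mu)/\ell$, so Theorem 2 gives Theorem 1.

The linear part of (5) is $I-\omega G$, where $(Gf)_j=P_j\sum_{j'}f_{j'}$. The operator $G$ is symmetric on $\bigoplus_j\mathcal H_j$, with extreme eigenvalues $\hat\lambda_\pm$. This gives the limit in Corollary 1, and the best step is $\omega=2/(\Lambda_++\Lambda_-)$. Finally, $\alpha+\beta/\mu\ge\alpha-\sqrt{\alpha\beta}>0$ for $\mu\le-\tau$. Thus $\Lambda_->0$ exactly when $\lambda_->0$. ∎

## Appendix B: Proof of Theorem 2

Until the last subsection, $\ell>D$ is fixed. Constants $C$ do not depend on $N$ and may change from line to line. "W.h.p." means with probability tending to one, and limits of random quantities are in probability. We write $U_i=(U_{i1},\ldots,U_{iD})$ for the $i$th instance.

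Label each leaf by its agent and its block of ranks. Put $V_{LL'}=|L\cap L'|$ for $L\ne L'$, and $V_{LL}=0$. Then $V$ is the adjacency matrix of an $\ell\beta$-regular multigraph. For a vector $x$ indexed by leaves,
$$\sum_{i=1}^N\Big(\sum_{L\ni i}x_L\Big)^2=\ell\|x\|^2+\langle x,Vx\rangle. \tag{6}$$
Call a vector *centered* if the coordinates belonging to each agent sum to zero. The matrix $V$ preserves centered vectors. Put
$$\gamma=\alpha\beta,\qquad \mu_\pm=\lambda_\pm-1,\qquad z(\theta)=\theta+\gamma/\theta+\beta-1,$$
$$z_+=z(\max\{\alpha\mu_+,\sqrt\gamma\}),\qquad z_-=z(\min\{\alpha\mu_-,-\sqrt\gamma\}).$$
We have $\Psi(\mu)=1+z(\alpha\mu)/\ell$. By (6), part (a) therefore says that the extreme eigenvalues of $V$ on centered vectors tend to $z_\pm$. The interval $[z_-,z_+]$ contains
$$I_0=[\beta-1-2\sqrt\gamma,\ \beta-1+2\sqrt\gamma].$$

We will twice integrate around a cycle. Let $K_1,\ldots,K_r$, with $r\ge2$, be operators on $L^2[0,1]$ whose kernels are bivariate marginals of $c$. They are contractions, and they are Hilbert–Schmidt by (1). Hence, for every bounded operator $B$,
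$$|\operatorname{tr}(K_1B\cdots K_rB)|\le C\|B\|^r, \tag{7}$$
with $C$ independent of $r$.

### A. Small Families of Leaves

*Lemma 1:* Fix $\delta\in(0,1)$ and a sequence $n_N=o(N)$. W.h.p., every family of $v\le n_N$ leaves covers at least $(\alpha-\delta)v$ instances.

*Proof:* Let $\chi$ be the sum of all the ratios in (1). For every $t>0$,
$$\mathbb E\max_{|I|\le\ell n_N}\sum_{i\in I}\chi(U_i)\le t\ell n_N+N\,\mathbb E[\chi;\chi>t].$$
So there is a sequence $\eta\to0$ such that the event $\Omega$ that this maximum is at most $\eta N$ holds w.h.p.

If some family violates the lemma, so does a connected component of its leaf–instance incidence graph. Suppose this component has $v$ leaves and $w$ instances. Its number of edges minus its number of vertices is $q=\alpha v-w>\delta v$.

A *pattern* is a candidate for such a component. It consists of $v$ subsets of size $\ell$, each assigned to an agent, with the subsets of any one agent disjoint. Since $w\le\ell v$, the number of patterns is at most
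$$\binom Nw\frac{(Dw^\ell)^v}{v!}\le C^vN^wv^q. \tag{8}$$

Fix a pattern, and let $\mathcal A_i$ be the set of agents that cover instance $i$. Each edge of the incidence graph carries one variable $U_{ij}$, and the joint density of these variables is $\prod_ic_{\mathcal A_i}$.

Delete $q$ edges so as to leave a connected spanning graph with exactly one cycle. Let $\mathcal A_i'\ne\emptyset$ be the agents still joined to $i$. The ratio $\prod_ic_{\mathcal A_i}/\prod_ic_{\mathcal A_i'}$ is a product of $q$ ratios of the form (1), with at most $D$ for each instance. On $\Omega$, the arithmetic–geometric mean inequality bounds it by $(D\eta N/q)^q$. This bound is a condition on the edge variables alone.

Let $\Delta_L$ be the length of the interval spanned by the variables of a subset $L$. If the pattern consists of true leaves, the intervals of each agent are disjoint and are avoided by the other $N-w\ge N/2$ instances. Consider the agent with the largest total length. Given the edge variables, the probability of avoidance is at most $\prod_Le^{-N\Delta_L/(2D)}$.

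Let $\psi$ be the probability density proportional to $e^{-N|u|/(2D\ell)}$. For a subset $L$ of agent $j$,
$$e^{-N\Delta_L/(2D)}\le CN^{-\alpha}\int_{\mathbb R}\prod_{i\in L}\psi(U_{ij}-t)\,dt,$$
as one sees by restricting $t$ to lie within $1/N$ of one of the points. Thus the probability that $\Omega$ holds and the pattern occurs is at most
$$C^vN^{-\alpha v}\Big(\frac{D\eta N}{q}\Big)^q\int\prod_ic_{\mathcal A_i'}(u_i)\prod_L\prod_{i\in L}\psi(u_{ij}-t_L)\,du\,dt. \tag{9}$$

Integrate out the variables of the deleted edges, each of which gives a factor at most one. Then remove vertices of degree one successively. For a subset $L$, integrating $t_L$ and then its edge variable replaces a density by a marginal. For an instance, the remaining marginal is uniform, and integration gives a factor at most one. What remains is the cycle. By (7), with $B$ given by the kernel $\psi*\psi$, its integral is at most $C$.

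In the product of (8) and (9), the powers of $N$ cancel. For $D\eta<\delta$, the product is at most
$$C^v(D\eta v/q)^q\le C^v(D\eta/\delta)^{\delta v}.$$
The sum over $w\le\ell v$ and $v\ge1$ tends to zero. ∎

*Lemma 2:* Fix $\varepsilon>0$ and $n_N=o(N)$. W.h.p., for every unit vector $x$ supported on at most $n_N$ leaves, $\langle x,Vx\rangle$ is within $\varepsilon$ of $I_0$.

*Proof:* Lemma 1 and the fractional form of Hall's theorem give weights $\pi_{iL}\ge0$ with $\sum_{L\ni i}\pi_{iL}\le1$ for every $i$, and with $\pi_L:=\sum_{i\in L}\pi_{iL}\ge\alpha-\delta$ on the support of $x$. Increase the weights until they sum to one at every instance.

For real $a_0,\ldots,a_\beta$, Cauchy–Schwarz shows that $(a_0+\cdots+a_\beta)^2$ lies between the two numbers
$$(1\pm\tau)a_0^2+\beta(1\pm1/\tau)(a_1^2+\cdots+a_\beta^2).$$
Here we use $\tau<1$. Apply this to each term on the left of (6), giving $x_L$ the role of $a_0$ with weight $\pi_{iL}$. The resulting coefficient of $x_L^2$ is
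$$\pi_L(1\pm\tau)+(\ell-\pi_L)\beta(1\pm1/\tau).$$
The upper coefficient decreases in $\pi_L$ and the lower one increases. At $\pi_L=\alpha$ they equal $\alpha+\beta\pm2\sqrt\gamma$. Subtract $\ell$ and take $\delta$ small. ∎

### B. Strips

Choose an even integer $k\sim(\log N)^{1/4}$, an integer $h\sim(\log N)^{1/3}$, and a multiple $s\sim e^{\sqrt{\log N}}$ of $\ell$. Put $m=\lceil\log N\rceil$. Then
$$C^k\log N=s^{o(1)},\quad s^h=N^{o(1)},\quad(\log N)^{1/k}\to1,\quad k\log(mk)=o(h). \tag{10}$$

Cut the ranks $1,\ldots,N$ into fixed intervals whose lengths are multiples of $\ell$ in $[s,2s]$. A *strip* of agent $j$ consists of the instances whose $j$th rank lies in one such interval. The *coarse graph* is the incidence graph of instances and strips, with each strip labeled by its agent and interval.

*Lemma 3:* The ranks can be coupled with *resampled* ranks that have the same coarse graph, so that the following hold. Given the coarse graph, the resampled orders inside the strips are independent and uniform. The expected number of changed ranks is $o(N)$.

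*Proof:* By (1) and Jensen's inequality, $\mathcal I=\int c\log c$ is finite. Let $\nu$ be the law of the $D$ rank permutations, and let $\nu_0$ be the uniform law. Data processing gives $\mathrm{KL}(\nu\|\nu_0)\le N\mathcal I$.

Fix $q$, and merge the strips of each agent into $q$ consecutive bands of $N/q+O(s)$ instances. Under $\nu_0$, the array of band labels is uniform on its $\exp(DN\log q-o(N))$ possible values. Under $\nu$, its entropy is at most $N$ times the entropy of the labels of the first instance. W.h.p. those labels equal $(\lceil qU_{1j}\rceil)_j$.

The divergence between the two laws of the array is therefore at least $N\mathcal I_q-o(N)$, where $\mathcal I_q$ is the divergence of $(\lceil qU_j\rceil)_j$ from the uniform law. The array is a function of the coarse graph, and $\mathcal I_q\to\mathcal I$ along powers of two. By the chain rule, the expected conditional divergence of the ranks, given the coarse graph, is $o(N)$.

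Every permutation of $n$ objects is uniquely a product $(1\,\xi_1)(2\,\xi_2)\cdots(n\,\xi_n)$ with $1\le\xi_a\le a$. For a uniform permutation, the $\xi_a$ are independent. Changing one $\xi_a$ changes the permutation in at most three places. Apply Marton's inequality to these $DN$ coordinates, given the coarse graph, and then average using Jensen's inequality. ∎

Let $\tilde V$ be the matrix $V$ for the resampled ranks. Each instance with a changed rank affects at most $2D$ rows. Thus, w.h.p., the set $\mathcal B_1$ of rows in which $V$ and $\tilde V$ differ has size $o(N)$.

Call an instance *bad* if it lies on a cycle of length at most $2h$ in the coarse graph. Call a strip bad if it contains a bad instance. All other instances and strips are *good*.

*Lemma 4:* W.h.p., at most $\sqrt N$ instances are bad.

*Proof:* By Chernoff's bound, w.h.p. every full interval of a grid of mesh $4s/N$ contains more than $2s$ sample points, in every coordinate. Then every strip spans an interval of length at most $8s/N$.

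Apply (7) with the kernel $\mathbf 1\{|u-u'|\le8s/N\}$, whose operator norm is at most $16s/N$. On the event just described, the expected number of cycles through $r$ instances is at most $C(DN)^r(16s/N)^r$. Multiplying by $r$ and summing over $2\le r\le h$ gives $N^{o(1)}$. Markov's inequality finishes the proof. ∎

Let $\mathcal B_2$ consist of the leaves within distance $k$, in the graph of $\tilde V$, of a leaf in a bad strip. W.h.p., $|\mathcal B_2|\le C^ks\sqrt N=o(N)$.

On vectors $f$ indexed by pairs $(i,j)$ of an instance and an agent, define
$$(Jf)(i,j)=\sum_{j'\ne j}f(i,j').$$
Let $Q$ average $f(\cdot,j)$ over the strips of agent $j$, and put $W=QJQ$. These operators preserve centered vectors.

*Lemma 5:* (a) On centered vectors in the range of $Q$, the spectrum of $W$ lies in $[\mu_--o(1),\ \mu_++o(1)]$.

(b) Cut the ranks into any fixed intervals of maximal length $o(N)$, and let $\mu\in\{\mu_-,\mu_+\}$. There is a centered unit vector $f$, constant on each interval of each agent, such that $\langle f,Jf\rangle\to\mu$. Any $o(N)$ of its coordinates carry $o(1)$ of its squared norm.

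*Proof:* (a) Divide $[0,1]$ into $n=\lceil N/\sqrt s\rceil$ equal cells. Let $\xi_i\in\mathbb R^{Dn}$ have entries $\sqrt n\,\mathbf 1\{U_{ij}\in\text{cell }a\}$. Then $\|\xi_i\|^2=Dn$ and $\|\mathbb E\xi_i\xi_i^T\|\le D$. Since $n\log n=o(N)$, the matrix Bernstein inequality gives
$$\Big\|N^{-1}\sum_i\xi_i\xi_i^T-\mathbb E\xi_1\xi_1^T\Big\|\to0.$$
Hence sample and population inner products of unit-norm step functions on these cells agree up to a uniform $o(1)$. In particular, w.h.p. every cell holds at most $2\sqrt s$ instances.

Let $f=Qf$ be centered, with $\|f\|^2=N$. On a cell whose instances lie in a single strip of agent $j$, let $g_j$ take the value of $f$ on that strip. On other cells, let $g_j=0$. At most $4\sqrt s$ instances of each strip lie in cells of the second kind, so
$$\sum_{i,j}\big(f(i,j)-g_j(U_{ij})\big)^2\le4N/\sqrt s.$$
Uniformly in $f$, it follows that $\mathbb Eg_j=o(1)$, that $\sum_j\mathbb Eg_j^2=1+o(1)$, and that
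$$\langle f,Jf\rangle/N=\sum_{j\ne j'}\mathbb E\,g_j(U_j)g_{j'}(U_{j'})+o(1),$$
where the expectations are over a fresh copy of $U$. Now apply (2).

(b) The form $\sum_{j\ne j'}\mathbb Eg_jg_{j'}$ on zero-mean tuples is compact by (1). If it is nonzero, it takes both signs, as one sees by using only two components and changing the sign of one. In either case, the value $\mu$ is attained by a tuple $g$ of unit norm.

Rescale the rank intervals to a partition of $[0,1]$. Let $\sqrt N f(i,j)$ be the average of $g_j$ over the interval containing the $j$th rank of $i$. The map $g\mapsto f$ is a linear contraction that preserves centering.

For continuous $g$, the Glivenko–Cantelli theorem and the law of large numbers show that $\|f\|^2$ and $\langle f,Jf\rangle$ tend to their population values. The entries of $f$ are then $O(N^{-1/2})$. Approximation in $L^2$ gives both assertions for general $g$. Finally, normalize $f$. ∎

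### C. Randomness Inside the Strips

Condition on the coarse graph. Let $(Af)(i,j)$ be the sum of $f(i',j)$ over the other $\alpha$ members $i'$ of the resampled $j$-leaf of $i$. For distinct members $i,i'$ of a good strip $S$, put
$$Z_S(i,i')=\mathbf 1\{i,i'\text{ share a resampled leaf in }S\}-p_S,\qquad p_S=\frac{\alpha}{|S|-1},$$
and put $Z_S(i,i)=0$. Let $Z$ be block diagonal, with blocks $Z_S$ on good strips and zero on bad strips.

The blocks are independent, symmetric, and of mean zero. Their rows sum to zero and have squared norm at most $\alpha$. Also $\|Z\|\le2\alpha$. Define $Y_n=J(ZJ)^n$.

*Lemma 6:* W.h.p., for all $1\le n\le k$,
$$\|Y_n\|\le(\log N)^C\gamma^{n/2},\qquad\|QY_nQ\|\le s^{-1/3}. \tag{11}$$

*Proof of the first bound:* It suffices to bound the symmetric matrix $M=Z(JZ)^{n-1}$. The trace of $M^{2m}$ is a sum over closed walks in the coarse graph. Each walk consists of $2m$ non-backtracking segments
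$$i_0,S_1,i_1,\ldots,S_n,i_n$$
through good strips. Its weight is the product of the factors $Z_{S_a}(i_{a-1},i_a)$. Call the ends of the segments *junctions*.

Let $\Gamma$ be the subgraph traced by a walk. It has at most $4mk$ vertices and no cycle of length at most $2h$. By the Moore bound and (10),
$$\sum_{u\in\Gamma}(\deg u-2)\le4mk\big((4mk)^{1/h}-1\big)\le m.$$
Only junctions can have degree one, and there are at most $2m$ of them. So at most $3m$ vertices have degree three or more, and their degrees sum to at most $9m$.

Mark these vertices and the junctions. Then $\Gamma$ consists of at most $5m$ marked vertices joined by at most $7m$ paths. Each segment is determined in $\Gamma$ by its ends, since $4n\le2h$. The walk is therefore determined, up to relabeling, by the ends and lengths of these paths and by the positions of the junctions. Hence there are at most $(\log N)^{Cm}$ such *shapes*.

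Fix a shape. Call a strip *simple* if it has degree two in $\Gamma$. If a simple strip is traversed only once, the expected weight is zero. We may therefore assume that there are at most $mn$ simple strips.

Regard each step $i,S,i'$ as an edge between instances, and fix a rooted spanning tree of these edges. Since all entries of $Z$ have modulus at most one, we may discard factors when bounding the expected absolute weight.

- For a tree edge in a simple strip, keep two factors. Their expectation is at most $p_S$.
- For each of the other tree edges, of which there are at most $9m$, keep one factor. Suppose $r$ of them lie in a strip $S$. They form a forest. Revealing positions with parents first shows that any $r'$ of these edges all lie within leaves with probability at most $(\alpha/(|S|-18m))^{r'}$. Expanding the product of the bounds $|Z_S|\le\mathbf 1\{\text{same leaf}\}+p_S$ gives an expectation of at most $(4\alpha/s)^r$.

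Now sum over the walks of this shape. Two good instances share at most one strip, so a walk is determined by its instances. The root has at most $N$ choices. Along each tree edge we choose a strip and then a new instance.

For a simple edge not at the root, the strip differs from the one through which the parent was reached. Such an edge contributes at most $\beta(|S|-1)p_S=\gamma$. Each of the at most $9m+D$ other edges contributes at most $C$. Consequently,
$$\mathbb E\operatorname{tr}M^{2m}\le N(\log N)^{Cm}\gamma^{mn}.$$
Markov's inequality and a union bound over $n$ give the first bound.

*Proof of the second bound:* Write $Q=FF^T$, where the columns of $F$ are the normalized indicators of all strips. The entries of $F^TY_nF$ are sums over non-backtracking paths $S_0,i_0,S_1,\ldots,S_n,i_n,S_{n+1}$ with $S_1,\ldots,S_n$ good. All instances on such a path are good, so its strips are distinct.

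Color the strips red or blue independently and fairly, and split $Z=Z^{\rm red}+Z^{\rm blue}$ accordingly. Then
$$F^TY_nF=2^n\,\mathbb E_{\rm colors}\big[(JF)^TZ^{\rm red}R\big],\qquad R=(JZ^{\rm blue})^{n-1}JF.$$
Condition on the colors and the blue blocks. The bracket is now a sum of independent, zero-mean matrices $M_S=(JF)^TZ_SR$, over the good red strips.

Let $\Pi_S$ project onto the coordinates of such a strip. At most one non-backtracking path of length $2n$ through good instances leads from $S$ to a given strip. So the rows of $\Pi_SR$ have disjoint supports, and each has squared norm at most $\beta\gamma^{n-1}/s$. Hence $\|\Pi_SR\|^2\le C^k/s$. In the same way, $\|\Pi_SJF\|^2\le\beta/s$.

Since $\sum_S\Pi_S\preceq I$ and $\|R\|\le C^k$, we obtain
$$\|M_S\|,\quad\Big\|\sum_SM_SM_S^T\Big\|,\quad\Big\|\sum_SM_S^TM_S\Big\|\ \le\ C^k/s.$$
The matrix Bernstein inequality gives $\mathbb E\|QY_nQ\|\le C^ks^{-1/2}\log N$. Markov's inequality, a union bound over $n$, and (10) finish the proof. ∎

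### D. Two Expansions

Define an isometry by $(\iota x)(i,j)=x_L/\sqrt\ell$, where $L$ is the resampled $j$-leaf of $i$. Then
$$A+I=\ell\,\iota\iota^T,\qquad\iota^TA=\alpha\iota^T,\qquad J^2=(\beta-1)J+\beta I.$$
Put $H_0=I$ and $H_t=\ell\,\iota^TJ(AJ)^{t-1}\iota$ for $t\ge1$, so that $H_1=\tilde V$. The identities above give the standard non-backtracking recurrence
$$\tilde VH_t=H_{t+1}+(\beta-1)H_t+\gamma H_{t-1}+\beta\,\mathbf 1\{t=1\}I,\qquad t\ge1.$$
Summing it shows that, for $|\theta|$ larger than a constant,
$$(z(\theta)-\tilde V)^{-1}=b(\theta)\sum_{t\ge0}\theta^{-t}H_t,\qquad b(\theta)=\frac{\theta}{(\theta-1)(\theta+\beta)}. \tag{12}$$

Next, let $\|x\|\le1$, let $x$ vanish on $\mathcal B_2$, and put $f=\iota x$. For $n<k$, every application of $A$ in $J(AJ)^nf$ takes place on good strips. On such a strip,
$$A=Z+\alpha Q-p_S(I-Q).$$
We may thus replace $A$ by $Z+\alpha Q$, with total error at most $C^k/s$.

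Expanding the product gives $2^n$ words of the form $\alpha^rY_{n_0}QY_{n_1}Q\cdots QY_{n_r}$. By (11), the words that contain $QY_aQ$ for some $a\ge1$ have total norm at most $C^ks^{-1/3}$. Therefore, w.h.p. and uniformly in $x$ and $n<k$,
$$\frac{\langle x,H_{n+1}x\rangle}{\ell}=\langle f,Y_nf\rangle+\sum_{a+a'+r=n-1}\alpha^{r+1}\langle QY_af,\,W^rQY_{a'}f\rangle+O(s^{-1/4}), \tag{13}$$
where $a,a',r\ge0$.

### E. No Eigenvalue Lies Beyond the Limits

Write $[z_-,z_+]=[z_0-r_0,\ z_0+r_0]$, and note that $r_0\ge2\sqrt\gamma>1$. Put $\mathcal B=\mathcal B_1\cup\mathcal B_2$ and fix $\varepsilon>0$.

First let $x$ be a centered unit vector that vanishes on $\mathcal B$, and let $f=\iota x$. The vectors $QY_af$ are centered, so Lemma 5(a) applies to them. With $W$ restricted to centered vectors in the range of $Q$, and with bilinear inner products, define
$$\Phi(\theta)=1+\ell\sum_{n<k}\frac{\langle f,Y_nf\rangle}{\theta^{n+1}}+\ell\alpha\sum_{a,a'<k}\frac{\langle QY_af,(\theta-\alpha W)^{-1}QY_{a'}f\rangle}{\theta^{a+a'+1}}.$$
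By (13), for $t\le k$ the coefficient of $\theta^{-t}$ in $\Phi$ is $\langle x,H_tx\rangle+O(s^{-1/4})$.

The function $z(\theta)$ maps $\{|\theta|>\sqrt\gamma\}$ conformally onto $\mathbb C\setminus I_0$. Let $\theta(z)$ be its inverse. On and outside the circle $|z-z_0|=r_0+\varepsilon$, the point $\theta(z)$ stays a fixed distance from the disk $|\theta|\le\sqrt\gamma$ and from the segment $[\alpha\mu_-,\alpha\mu_+]$. The poles of $b$ lie in that disk, because $\alpha>\beta\ge1$. By Lemmas 5(a) and 6, w.h.p. the function $b\Phi$, evaluated at $\theta(z)$, is analytic in this region and bounded by $(\log N)^C$.

Apply Cauchy's formula and (12) on a large fixed circle. After multiplication by $(z-z_0)^k$, the terms with $t>k$ are $O(z^{-2})$ and integrate to zero. We may therefore substitute $\Phi$ and shrink the circle:
$$\langle x,(\tilde V-z_0)^kx\rangle=\frac1{2\pi \mathrm i}\oint_{|z-z_0|=r_0+\varepsilon}(z-z_0)^k\,b(\theta(z))\,\Phi(\theta(z))\,dz+O(C^ks^{-1/4}).$$
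The right side is at most $(\log N)^C(r_0+\varepsilon)^k$. Since $k$ is even, Jensen's inequality bounds $|\langle x,(\tilde V-z_0)x\rangle|^k$ by the same quantity. Also $\langle x,Vx\rangle=\langle x,\tilde Vx\rangle$, because $x$ vanishes on $\mathcal B_1$. By (10), w.h.p.
$$|\langle x,(V-z_0)x\rangle|\le(r_0+2\varepsilon)\|x\|^2\quad\text{for all centered }x\text{ vanishing on }\mathcal B. \tag{14}$$

Now let $x$ be any centered unit vector. Fix an integer $r$. Using distances in the graph of $V$, put
$$\varphi_L=\frac\pi2\min\Big\{\frac{\operatorname{dist}(L,\mathcal B)}r,1\Big\},\qquad x'_L=x_L\sin\varphi_L,\qquad x''_L=x_L\cos\varphi_L .$$
Then $\|x'\|^2+\|x''\|^2=1$, and
$$\langle x,Vx\rangle-\langle x',Vx'\rangle-\langle x'',Vx''\rangle=\sum_{L,L'}V_{LL'}x_Lx_{L'}\big(1-\cos(\varphi_L-\varphi_{L'})\big)=O(r^{-2}).$$

The vector $x''$ is supported on $o(N)$ leaves. Lemma 2 holds for all such supports at once, so it applies to $x''$.

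The vector $x'$ vanishes on $\mathcal B$ and differs from $x$ on $o(N)$ leaves. Its sum over the leaves of each agent is therefore $o(\sqrt N)$. Subtracting constants outside $\mathcal B$ centers it at a cost of $o(1)$ in norm, and then (14) applies. Adding the two bounds gives
$$|\langle x,(V-z_0)x\rangle|\le r_0+2\varepsilon+Cr^{-2}+o(1).$$
Since $\varepsilon$ and $r$ are arbitrary, the spectrum of $V$ on centered vectors lies in $[z_--o(1),\ z_++o(1)]$.

### F. The Limits Are Attained

Let $\mu=\mu_\pm$, and take $f$ from Lemma 5(b), applied to the strips. Then $f=Qf=\iota x$ for a centered unit vector $x$. By Lemma 5(a), $\langle f,Wf\rangle$ is within $o(1)$ of an end of the spectrum. Hence $\|Wf-\mu f\|\to0$.

Fix $t\ge1$. Set $x$ to zero on $\mathcal B_2$ and on the leaves within distance $t$ of $\mathcal B_1$ in the graph of $V$. By Lemma 5(b), this changes $x$ by $o(1)$. On the modified vector, $V^t$ and $\tilde V^t$ agree, and (13) holds. For fixed $t$, all the operators involved are bounded. Both facts therefore hold for $x$ itself, up to $o(1)$.

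For $a\ge1$ we have $QY_af=QY_aQf\to0$ by (11), while $QY_0f=Wf$. Thus (13) yields
$$\langle x,H_tx\rangle\to\ell\alpha^{t-1}\mu^t .$$
Each power $\tilde V^t$ is a fixed linear combination of $H_0,\ldots,H_t$. So every moment of the spectral measure of $V$ at $x$ converges. These measures are supported in $[-\ell\beta,\ell\beta]$, and hence converge weakly to a deterministic probability measure $\sigma$. By (12),
$$\int\frac{d\sigma(u)}{z(\theta)-u}=b(\theta)\Big(1+\frac{\ell\mu}{\theta-\alpha\mu}\Big)=\frac{\theta(\theta+\mu)}{(\theta-1)(\theta+\beta)(\theta-\alpha\mu)}. \tag{15}$$
This holds for large $|\theta|$, and by analytic continuation for all nonreal $\theta$ with $|\theta|>\sqrt\gamma$.

If $|\mu|>\tau$, then (15) has a pole at $\theta=\alpha\mu$, outside the disk. So $\sigma$ has an atom at $z(\alpha\mu)=z_\pm$.

If $|\mu|\le\tau$, then $-1<\mu<\beta$. On the circle $|\theta|=\sqrt\gamma$, substituting $\bar\theta=\gamma/\theta$ shows that the imaginary part of (15) is
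$$-\frac{\gamma\ell(\beta-\mu)(1+\mu)\operatorname{Im}\theta}{|(\theta-1)(\theta+\beta)(\theta-\alpha\mu)|^2}.$$
By Stieltjes inversion, $\sigma$ has a positive density in the interior of $I_0$, and $z_\pm$ is an endpoint of $I_0$.

In both cases, $z_\pm$ belongs to the support of $\sigma$. Since $x$ is centered, w.h.p. $V$ has a centered eigenvector with eigenvalue in any given neighborhood of $z_\pm$. Together with Subsection E, this proves part (a).

### G. Growing Leaves

Let $\ell\to\infty$ with $\ell=o(N)$. Lemma 5(b), applied to the leaves, gives $\hat\lambda_+\ge\lambda_+-o(1)$ and $\hat\lambda_-\le\lambda_-+o(1)$.

For the reverse inequalities, fix $\ell_0>D$. Keep the first $\ell_0\lfloor N/\ell_0\rfloor$ instances, and form from them small leaves of size $\ell_0$. Let $f$ be a unit vector in $\bigoplus_j\mathcal H_j$. Set it to zero on the discarded instances and on every small leaf that meets two large leaves of the same agent.

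At most $3\ell_0$ entries change in each large leaf, so the squared change is at most $3\ell_0/\ell\to0$. Recentering on the retained instances costs another $o(1)$. The result is constant on the small leaves, so part (a) gives
$$\Lambda_-(\ell_0)-o(1)\le\hat\lambda_-\le\hat\lambda_+\le\Lambda_+(\ell_0)+o(1).$$
By (4), $\Lambda_\pm(\ell_0)\to\lambda_\pm$ as $\ell_0\to\infty$. This proves part (b). ∎
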